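# The Limits of the Encoder Gap in Supervised Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness guarantees of Sulam, Muthukumar and Arora for supervised sparse coding require an *encoder gap* of at least twice the attack radius. We determine what this requirement costs when the dictionary, its size, the sparsity level, the penalty and the classifier may all be chosen with full knowledge of the distribution. We give three tasks in dimension $d$ that an incoherent sparse coding model classifies robustly at constant radius. On them, the best radius compatible with an encoder gap is $\Theta(d^{-1/4})$, $\Theta(d^{-1})$ and $\Theta(d^{-3/2})$. The first task consists of just two spheres with a common center. The other two are worst cases: every task with separated classes and a nearly constant offset coordinate admits radius $\Omega(d^{-3/2})$, and normalized inputs admit $\Omega(d^{-1})$. On the third task, no model with sparsity level three or more has certified accuracy above $1/2+o(1)$ at any positive radius.

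## 1 Introduction

A robustness certificate is a sufficient condition, so it may fail on a model that is in fact robust. This is harmless if one can train another model for the same task on which it succeeds. The limits of a certificate are therefore shown by tasks that *no* model can both solve and have certified.

We study this question for supervised sparse coding, in which a linear classifier acts on the Lasso code of the input. Sulam et al. (2020) proved a robust generalization bound and an $\ell_2$ certificate for this model. Both results assume a restricted isometry property and an encoder gap, meaning that all but $s$ atoms are far from entering the code. They present the gap as a mild assumption, which can be enlarged by raising $s$ or the penalty $\lambda$. They find their certified accuracy comparable to that of randomized smoothing, and they ask why training tends to produce nontrivial gaps.

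We have two sets of results. The first shows that a large gap prevents the encoder from seeing much more of a concentrated class than its mean. If two classes share a mean and fluctuate at scale $d^{-1/2}$, no model can be certified beyond radius $O(d^{-1/4})$. We give a task where the original certificate attains this rate, although an orthonormal dictionary is robust at constant radius.

The second determines the worst case. The radius compatible with a gap can be as small as $d^{-1}$ for normalized inputs and $d^{-3/2}$ for inputs of varying norm. A universal construction shows that it is never smaller. On the same hard tasks, randomized smoothing certifies radius $\Omega(d^{-1/2})$.

## 2 Preliminaries and Background

A *task* is a distribution of pairs $(x,y)$, with $x$ in the unit ball of $\mathbb R^d$ and $y\in\{\pm1\}$. Unmarked norms are Euclidean. For a dictionary $D\in\mathbb R^{d\times p}$ with unit columns, $\lambda>0$ and $w\in\mathbb R^p$, let
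$$\varphi(x)\in\arg\min_z \tfrac12\|x-Dz\|^2+\lambda\|z\|_1,\qquad f(x)=\langle w,\varphi(x)\rangle,\qquad r(x)=x-D\varphi(x).$$
The encoder gap $\tau_s(x)$ is the $(s+1)$-th smallest of the numbers $\lambda-|\langle D_i,r(x)\rangle|$.

**Models.** A *model* is a tuple $(D,\lambda,w,s)$ with $1\le s<p$ such that, for some $\eta_s<1$,
$$(1-\eta_s)\|z\|^2\le\|Dz\|^2\le(1+\eta_s)\|z\|^2\qquad\text{whenever }\|z\|_0\le s. \tag{RIP}$$
This is the assumption of Sulam et al. We put no further limit on $p$, $s$, $\lambda$, $w$ or $\eta_s$.

**Certificates.** In its binary form, their certificate covers $(x,y)$ at radius $\nu$ when
$$\nu<\min\left\{\tau_s(x)/2,\ \ yf(x)\sqrt{1-\eta_s}\,/\,\|w\|\right\}. \tag{1}$$
To isolate the gap, we replace the second term by the true robust radius and define
$$A(\nu)=\Pr\big[\tau_s(x)\ge2\nu,\ \text{ and }\ yf(x')>0\text{ whenever }\|x'-x\|<\nu\big].$$
This is an upper bound on the accuracy certified by (1), and by any sound improvement of its second term. Changing the factor 2 affects only constants below.

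**Classes of tasks.** A task is *$\theta$-separated* if the supports of its classes are at distance at least $\theta$. Since $f$ is odd, some asymmetry of the inputs is needed, which an offset coordinate provides. We call a task

- *anchored* if $\mathbb E(\langle e,x\rangle-1/\sqrt2)^2\le 1/d$ for some unit vector $e$;
- *normalized* if, moreover, $\langle e,x\rangle=1/\sqrt2$ and $\|x\|=1$ always.

Any task becomes anchored after appending a coordinate equal to 1 and dividing by $\sqrt2$.

**Geometry of the encoder.** We write $a$ for any of the $2p$ signed atoms $\pm D_i$, and set
$$\ell_a(x)=\lambda-\langle a,r(x)\rangle\ge0,\qquad S(x)=\{a:\ell_a(x)=0\},\qquad J_t(x)=\{a:\ell_a(x)<t\}.$$
If $\tau_s(x)\ge t>0$, then $t\le\lambda$, and $J_t(x)$ consists of at most $s$ atoms from distinct columns. We use three consequences of Lasso duality (see Tibshirani and Taylor, 2012).

- **(F1)** The map $r$ is the projection onto $\{r:\|D^Tr\|_\infty\le\lambda\}$. Hence $\|r(x)\|\le\|x\|$, and $r$, $D\varphi$ and each $\ell_a$ are 1-Lipschitz. Also, $\Delta=D\varphi(x)-D\varphi(x')$ satisfies $\langle x-x',\Delta\rangle\ge\|\Delta\|^2$.
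- **(F2)** The minimizers correspond to the representations $x-r(x)=\sum_{a\in S(x)}z_aa$ with $z\ge0$. By (RIP), the minimizer is unique when $|S(x)|\le s$. In particular, $A(\nu)$ is well defined.
- **(F3)** The cells $R_S=\{x:S(x)=S\}$ partition $\mathbb R^d$. Each is convex, being the sum of a relatively open face of the polyhedron in (F1) and the cone generated by $S$. On $R_S$ the map $r$ is affine, with linear part the orthogonal projection onto $S^\perp$.

**Functional inequalities.** A law satisfies $\mathrm{PI}(\sigma^2)$ if $\operatorname{Var}\psi\le\sigma^2\,\mathbb E|\nabla\psi|^2$, and $\mathrm{LSI}(\sigma^2)$ if $\operatorname{Ent}(\psi^2)\le2\sigma^2\,\mathbb E|\nabla\psi|^2$, for all Lipschitz $\psi$. Here $|\nabla\psi|$ is the local Lipschitz constant and $\operatorname{Ent}(h)=\mathbb E[h\log(h/\mathbb Eh)]$.

Both inequalities hold for Gaussians with covariance at most $\sigma^2I$, and for the uniform law on the unit sphere of $\mathbb R^n$ with $\sigma^2=1/(n-1)$. Both are preserved by products and by 1-Lipschitz maps (Bakry et al., 2014). We write $\mathrm{gw}(T)=\mathbb E\max_{a\in T}\langle a,g\rangle$ for the Gaussian width, where $g\sim N(0,I)$ and $\mathrm{gw}(\emptyset)=0$.

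## 3 Prior Work

The encoder gap is due to Mehta and Gray (2013), who used it for generalization without an adversary. Romano et al. (2020) certified sparse coding classifiers under a generative model, and Sulam et al. (2020) replaced that model by the gap. Muthukumar and Sulam (2023) extended the approach to sparse local Lipschitz predictors. These works give sufficient conditions. We know of no earlier bound on the radius that an encoder gap permits over all dictionaries.

Limits are known for other certificates, including interval arithmetic (Mirman et al., 2021) and Lipschitz bounds for piecewise linear networks (Leino, 2023). Closest in form is the $O(1/d)$ bound of Zhang et al. (2022) on the $\ell_\infty$ radius certified by standard Lipschitz networks. Concentration of measure has also been used to show that adversarial examples exist (Gilmer et al., 2018) and that smooth interpolation needs many parameters (Bubeck and Sellke, 2021). On our tasks robust models do exist, and adding parameters does not remove the obstruction.

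Several of our tools have precedents. Lemma 5.3 is an exponential counterpart of the degrees-of-freedom formula for the Lasso (Tibshirani and Taylor, 2012), and is related to the Steiner formulas of McCoy and Tropp (2014). Deducing many near-maximizers from a functional inequality recalls the theory of multiple valleys (Chatterjee, 2014). Lemma 5.4 uses the sparsemax map (Martins and Astudillo, 2016). Our counting argument follows Goldberg and Jerrum (1995). The universal construction is a random partition, in the spirit of Charikar et al. (1998).

## 4 Classes with a Common Mean

Our first result needs only a Poincaré inequality for each class.

**Theorem 4.1.** *Suppose the labels are equally likely, and the two classes have means $m_\pm$ and satisfy $\mathrm{PI}(\sigma^2)$. Then every model satisfies, for every $\nu>0$,*
$$A(\nu)\le\frac12+\frac{232\,\sigma^2}{\nu^4}+\frac{2\|m_+-m_-\|^2}{\nu^2}.$$

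The bound does not involve $p$, $s$ or $\lambda$. A gap forces each class to use one fixed set of $O(1/\nu^2)$ atoms, and an adversary can cheaply exchange the two classes inside the span of so few atoms. The attack reproduces the code exactly. The theorem therefore remains true if the linear classifier is replaced by any function of $\varphi(x)$, including further layers of sparse coding.

The exponent is attained. Write $\mathbb R^d=\mathbb Re\oplus V_+\oplus V_-$, with orthogonal summands and $\dim V_\pm=n$. In the *two-sphere task*, $y$ is uniform and $x=(e+u)/\sqrt2$, where $u$ is uniform on the unit sphere of $V_y$.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, on the two-sphere task:*

1. *some orthonormal model is correct and robust at radius $c$ with probability $1-o(1)$;*
2. *some orthonormal model satisfies (1) at radius $cd^{-1/4}$ with probability $1-o(1)$;*
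3. *every model has $A(\nu)\le\frac12+C/(d\nu^4)$.*

Both theorems are proved in Appendix A.

## 5 The Worst Case

We now ask how small the radius can be over all separated tasks.

**Theorem 5.1 (Hard tasks).** *Fix $\mu\in(0,1)$. There is $\theta>0$ such that, for all large $d$, there are two $\theta$-separated tasks, a normalized task $P^{\rm sph}$ and an anchored task $P^{\rm ball}$, with the following properties.*

*(a) Some $(D,\lambda,w)$ with $\max_{i\ne j}|\langle D_i,D_j\rangle|\le\mu$ classifies every point of both tasks correctly and robustly at radius $\theta/2$, whichever Lasso minimizer is used.*

*For every $\varepsilon>0$ there are $C$ and $d_0$, depending only on $\varepsilon$ and $\mu$, such that every model in dimension $d\ge d_0$ satisfies:*

*(b) on $P^{\rm sph}$,* $\ \Pr[\tau_s(x)\ge Cd^{-1},\ yf(x)>0]\le\frac12+\varepsilon$;

*(c) on $P^{\rm ball}$,* $\ \Pr[\tau_s(x)\ge Cd^{-3/2},\ yf(x)>0]\le\frac12+\varepsilon$;

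*(d) on $P^{\rm ball}$, if $s\ge3$,* $\ \Pr[\tau_s(x)>0,\ yf(x)>0]\le\frac12+\varepsilon$.

**Theorem 5.2 (Universal construction).** *For all $\theta,\varepsilon>0$ there are $c>0$ and $d_0$ such that the following holds for $d\ge d_0$. Every $\theta$-separated anchored task has a model with $A(cd^{-3/2})\ge1-\varepsilon$. Every $\theta$-separated normalized task has a model with $A(c/d)\ge1-\varepsilon$.*

The two theorems match up to constants. The dictionary in (a) has $\eta_s\le(s-1)\mu$, so it can be made to satisfy (RIP) at any fixed order with any fixed positive constant. The obstruction thus comes from requiring a gap.

Parts (b)–(d) need only correctness on clean inputs. Any accurate model therefore has a small gap on a constant fraction of the population, however it was trained. In particular, no distribution-free theorem can promise that regularized empirical risk minimization returns an accurate model with a larger gap.

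For comparison, add $N(0,\frac{\theta^2}{16d}I)$ noise to the input of the predictor in (a). Its label is unchanged with probability $1-o(1)$, so the certificate of Cohen et al. (2019) gives radius $\Omega(d^{-1/2})$. On $P^{\rm ball}$, smoothing beats every encoder-gap certificate by a factor $\Omega(d)$.

The models of Theorem 5.2 have $s=1$. They satisfy (1) once $\|w\|$ is replaced by the norm of $w$ on the near-active atoms, which are the only ones the adversary can reach. We do not claim that they satisfy (1) with the full norm.

The proof of Theorem 5.1 uses a mixture of $e^{\Omega(d)}$ randomly labeled components with a common mean. Fitting the labels requires $e^{\Omega(d)}$ atoms, and we show that a gap leaves too few atoms in use. Two lemmas give the exponent $3/2$. In both, $x\sim N(m,\Sigma)$ with $\sigma_0^2I\preceq\Sigma\preceq\sigma^2I$ and $\sigma_0>0$.

**Lemma 5.3 (Sparse reconstructions stay near that of the mean).** *For every dictionary and every $\lambda$,*
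$$\mathbb E\left[2^{-|S(x)|}\exp\left(\frac{3\,\|D\varphi(x)-D\varphi(m)\|^2}{8\sigma^2}\right)\right]\le1 .$$

**Lemma 5.4 (Small width and a gap leave few atoms).** *Let $s\le2$, let $\tau,\varepsilon>0$, and let $T$ be a set of signed atoms. There is a set $H$ with*
$$|H|\le4\exp\left(\frac4\varepsilon+\frac{8\sigma^2\,\mathrm{gw}(T)}{\varepsilon\,\sigma_0\,\tau}\right),\qquad \Pr[\tau_s(x)\ge\tau,\ S(x)\cap T\not\subseteq H]\le\varepsilon .$$

In our tasks $\sigma_0$ and $\sigma$ are of order $d^{-1/2}$, so using $e^{\Omega(d)}$ atoms requires $\tau=O(\mathrm{gw}(T)\,d^{-3/2})$. A set of atoms can have width of order $\sqrt d$. When the amplitude of the input varies, however, Lemma 5.3 forces the atoms in use to have width $O(\sqrt s)$. Appendices B and C contain the proofs.

## 6 Conclusion

An encoder gap can cost a polynomial factor in the robust radius, and we have determined the worst possible factor. The loss is $d^{1/4}$ already for two spheres and a square dictionary. It reaches $d$ for normalized tasks and $d^{3/2}$ for anchored ones.

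The last two tasks, and their robust models, have exponential size. The worst case among tasks with a robust model of polynomial size remains open. The offset coordinate of $P^{\rm ball}$ fluctuates at scale $d^{-1/2}$, and our proof uses this. For an exactly constant offset and varying norm, our results place the worst radius between $d^{-3/2}$ and $d^{-1}$.

## Broader Impact

This work is theoretical. It shows that failing to certify a task with an encoder gap is not evidence that sparse coding must be fragile on that task.

---

# Supplementary Material

## A Classes with a Common Mean

**Lemma A.1.** *Suppose $|J_t(x)|\le k$ on a set $G$. Define*
$$G_a=\{x\in G:\ell_a(x)<t/2\},\qquad \psi_a=\big(1-5\operatorname{dist}(\cdot,G_a)/t\big)_+,$$
*with $\psi_a=0$ if $G_a$ is empty. Then $\sum_a\psi_a\le k$ and $\sum_a|\nabla\psi_a|^2\le25k/t^2$ everywhere.*

*Proof.* Fix $x$. If $\psi_a$ is nonzero somewhere within $t/20$ of $x$, choose $x_a\in G_a$ within $t/4$ of $x$. For two such atoms $a$ and $b$, (F1) gives $\ell_b(x_a)<t$. All these atoms thus lie in a single set $J_t(x_a)$, so there are at most $k$ of them. Each $\psi_a$ is at most 1 and is $(5/t)$-Lipschitz. ∎

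**Proof of Theorem 4.1.** Let $G=\{x:\|x\|\le1,\ \tau_s(x)\ge2\nu\}$. For $x\in G$, the set $J_\nu(x)$ has at most $s$ atoms, each with $\langle a,r(x)\rangle>\lambda-\nu\ge\nu$. By (RIP),
$$\nu^2|J_\nu(x)|\le2\|r(x)\|^2\le2 .$$
Apply Lemma A.1 with $t=\nu$ and $k=2/\nu^2$.

For each class $y$, let $H_y=\{a:\mathbb E_y\psi_a\ge1/2\}$, so that $|H_y|\le2k$. If $a\notin H_y$, Chebyshev's inequality gives $\Pr_y(G_a)\le4\operatorname{Var}_y\psi_a$. Summing and using $\mathrm{PI}(\sigma^2)$,
$$\Pr\nolimits_y[x\in G,\ J_{\nu/2}(x)\not\subseteq H_y]\le200\sigma^2/\nu^4. \tag{2}$$

Let $\Pi$ project onto the span of $H=H_+\cup H_-$, which has dimension at most $8/\nu^2$. Draw $x_+$ and $x_-$ independently from the two classes. Each has covariance at most $\sigma^2I$, so Markov's inequality gives
$$\Pr\big[\|\Pi(x_--x_+)\|\ge\nu/2\big]\le64\sigma^2/\nu^4+4\|m_+-m_-\|^2/\nu^2. \tag{3}$$

With probability at least $2A(\nu)-1$, both points satisfy the event defining $A(\nu)$. Suppose that they also avoid the events in (2) and (3), and put $x'=x_++\Pi(x_--x_+)$. Then $S(x')\subseteq J_{\nu/2}(x_+)\subseteq H$ and $S(x_-)\subseteq H$.

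By (F2), the codes of $x'$ and $x_-$ are the unique minimizers of the Lasso restricted to nonnegative combinations of $H$. The restricted minimizers depend only on $\Pi x'=\Pi x_-$. Hence $\varphi(x')=\varphi(x_-)$, which contradicts $f(x')>0>f(x_-)$. Therefore
$$2A(\nu)-1\le464\sigma^2/\nu^4+4\|m_+-m_-\|^2/\nu^2.\qquad∎$$

**Proof of Theorem 4.2.** Part 3 is Theorem 4.1 with $\sigma^2=1/(2n-2)$ and $m_+=m_-$.

For the other parts, use coordinates adapted to $\mathbb Re\oplus V_+\oplus V_-$. Fix $k\le n$, let $I_y$ be a set of $k$ coordinates of $V_y$, and define
$$\omega=\frac{\mathbf 1_{I_+}+\mathbf 1_{I_-}}{\sqrt{2k}},\qquad w=\frac{\mathbf 1_{I_+}-\mathbf 1_{I_-}}{\sqrt{2k}},\qquad D=I-(e-\omega)(e-\omega)^T,\qquad\lambda=\frac1{2\sqrt k}.$$
The matrix $D$ is the reflection exchanging $e$ and $\omega$. So $\eta_s=0$, the code is the soft threshold $\mathrm{st}_\lambda(D^Tx)$, and $f$ is 1-Lipschitz. The vector $D^Tx$ is at distance $|\langle\omega,u\rangle|$ from $(\omega+u)/\sqrt2$. Hence
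$$yf(x)\ge\frac1{\sqrt{2k}}\sum_{i\in I_y}\mathrm{st}_\lambda\big(\lambda+u_i/\sqrt2\big)-|\langle\omega,u\rangle| .$$

By symmetry of $u_i$, each summand has mean $\mathbb E\min\{(u_i/\sqrt2)_+,2\lambda\}$. This is $\Omega(n^{-1/2})$ because $2\lambda\ge n^{-1/2}$. The normalized sum is $\frac12$-Lipschitz in $u$, so its variance is $O(1/n)$. Also $\mathbb E\langle\omega,u\rangle^2=1/(2n)$. It follows that $yf(x)=\Omega(\sqrt{k/n})$ with probability $1-O(1/k)$.

Taking $k=n$ proves part 1. For part 2, take $k=\lceil\sqrt n\rceil$ and $s=2k$. With probability $1-o(1)$, all coordinates of $D^Tx$ outside $I_+\cup I_-$ are $O(\sqrt{\log n/n})\le\lambda/2$ in absolute value. Then $\tau_s(x)\ge\lambda/2$, and both terms of (1) are $\Omega(n^{-1/4})$. ∎

## B The Hard Tasks

Throughout this appendix $d$ is large, and implicit constants depend only on $\mu$ and $\varepsilon$. We prove bounds of the form $\frac12+9\varepsilon+o(1)$, which suffices after rescaling $\varepsilon$. The standard facts on nets, concentration and Sudakov's inequality are in Vershynin (2018).

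### B.1 The tasks and a robust predictor

Fix a unit vector $e$ and put
$$m=e/\sqrt2,\qquad\rho=\mu/30,\qquad c_0=\rho^2/100,\qquad n=\lfloor c_0d\rfloor,\qquad N=\lfloor \exp(c_0d)\rfloor .$$
There are $n$-dimensional subspaces $V_1,\dots,V_N$ of $e^\perp$, and finite sets $U_j$ of unit vectors in $V_j$, such that:

1. $|\langle u,u'\rangle|\le\mu/2$ for distinct $u,u'\in U_j$;
2. $\max_{u\in U_j}\langle u,v\rangle\ge2\rho\|v\|$ for all $v\in V_j$;
3. $|\langle v,v'\rangle|\le\rho$ for unit vectors $v,v'$ in distinct subspaces.

For the first two properties, draw $\lceil \exp(\mu^2n/32)\rceil$ uniform unit vectors in $\mathbb R^n$ and copy them isometrically into each $V_j$. A given pair violates property 1 with probability at most $2\exp(-\mu^2n/8)$. A cap $\{u:\langle u,v\rangle\ge3\rho\}$ has measure at least $\exp(-9\rho^2n)$, so it is missed with doubly exponentially small probability. Union bounds over pairs and over a $\rho$-net give both properties.

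For property 3, take independent uniform subspaces. Using $\frac14$-nets, the failure probability is at most $2N^281^n\exp(-\rho^2(d-1)/8)=o(1)$.

Let $\xi=\sqrt{\mu/2}$. The dictionary has columns $(\xi e+u)/\sqrt{1+\xi^2}$ for $u\in\bigcup_jU_j$, so its coherence is at most $\mu$. Set $\lambda=\xi\|m\|/\sqrt{1+\xi^2}$. Given labels $y_1,\dots,y_N$, give weight $y_j$ to the columns from $U_j$.

**Lemma B.1.** *There is $\theta=\theta(\mu)\in(0,1/60)$ such that $y_jf(x)>0$, for every minimizer, whenever $x$ is within $\theta$ of*
$$X_j=\{m+v:\ v\in V_j,\ 1/8\le\|v\|\le1\}.$$

*Proof.* Let $r_j$ be the residual map of the columns from $U_j$ alone. For $x^\circ=m+v\in X_j$, write $r_j(x^\circ)=te+v^\circ$ with $v^\circ\in V_j$. Feasibility and property 2 give
$$\xi|t|+2\rho\|v^\circ\|\le\xi\|m\|. \tag{4}$$

The point $m+\frac{\xi^2}{1+\xi^2}(v-\|v\|e/\xi)$ has a positive $e$-coordinate and is feasible. Its distance from $x^\circ$ is $\|v\|/\sqrt{1+\xi^2}$. The projection is at least as close, so
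$$\|v^\circ\|\ge c_1:=\big(1-(1+\xi^2)^{-1/2}\big)/8 .$$

Set $\theta=\rho c_1/2$. By (4) and property 3, every signed atom from another subspace has slack at least $\rho c_1/\sqrt{1+\xi^2}>\theta$ at $r_j(x^\circ)$. Also by (4), $\langle e,x^\circ-r_j(x^\circ)\rangle\ge2\rho c_1/\xi>\theta$.

By (F1), these quantities stay positive for $x$ within $\theta$ of $x^\circ$. Thus $r(x)=r_j(x)$, only columns from $U_j$ are active, and
$$y_jf(x)=\sum_i\varphi_i(x)=\frac{\sqrt{1+\xi^2}}{\xi}\,\langle e,x-r(x)\rangle>0.\qquad∎$$

Let $\zeta=\theta/4$. Both tasks choose $j$ uniformly and output the label $y_j$.

- **$P^{\rm sph}$:** $\ x=m+(\sqrt{1-\zeta^2}\,u_1+\zeta u_2)/\sqrt2$. Here $u_1$ and $u_2$ are independent uniform unit vectors in $V_j$ and in $e^\perp\cap V_j^\perp$.
- **$P^{\rm ball}$:** $\ x=m+t\big(g_j/(2\sqrt n)+\zeta g/\sqrt d\big)$. Here $t$ is uniform on $[\frac12,1]$, and $g_j$ and $g$ are standard Gaussians in $V_j$ and $\mathbb R^d$, all independent. We condition on $\|x\|\le1$ and $\operatorname{dist}(x,X_j)\le\theta/2$.

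The conditioning event has probability $1-o(1)$. The first task is normalized and the second is anchored. Lemma B.1 proves part (a) for any choice of labels, and hence also $\theta$-separation.

From now on we drop the conditioning, which changes probabilities by $o(1)$. Given $(j,t)$, the second task is then a Gaussian $P_{j,t}$ with mean $m$. Its covariance lies between $\sigma_0^2I$ and $\sigma^2I$, where
$$\sigma_0^2=\zeta^2/(4d),\qquad\sigma^2=1/n,\qquad\kappa:=\sigma^2/\sigma_0^2=O(1).$$

### B.2 Accurate models use many atoms

Let $q=\lfloor\sqrt N\rfloor$.

**Lemma B.2.** *The labels can be chosen so that, on both tasks, uniformly over all models and all sets $H$ of at most $q$ signed atoms,*
$$\Pr[\,|S(x)|\le s,\ S(x)\subseteq H,\ yf(x)>0\,]\le\tfrac12+o(1).$$

*Proof.* Consider classifiers $h$ parametrized by $q$ vectors, $q$ weights and $\lambda$. For a linearly independent subset $I$ of the vectors, with matrix $D_I$, let
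$$z=(D_I^TD_I)^{-1}(D_I^Tx-\lambda\mathbf 1).$$
Call $I$ *valid* if $z\ge0$ and $\langle a,x-D_Iz\rangle<\lambda$ for all other vectors $a$. Set $h(x)=1$ if some valid $I$ has $\langle w_I,z\rangle>0$, and $h(x)=-1$ otherwise.

Take the vectors to be $H$, padded with zeros, and give $\pm D_i$ the weight $\pm w_i$. If $S(x)\subseteq H$ and $|S(x)|\le s$, the optimality conditions show that $S(x)$ is the only valid set. The event in the lemma therefore implies $h(x)=y$.

We use Warren's bound in the form given by Goldberg and Jerrum (1995): $M\ge k$ polynomials of degree at most $L$ in $k$ variables have at most $(8\mathrm eLM/k)^k$ sign vectors in $\{-,0,+\}^M$. By Cramer's rule, the values of $h$ on $N$ given points are determined by the signs of at most $N(q+1)^d(q+2)$ polynomials of degree $O(d)$ in $(d+1)q+1$ variables. So there are at most $\exp(O(d^3q))$ labelings of these points.

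Let the $y_j$ be independent uniform signs, and draw $x_j$ from the $j$-th component. Jensen's inequality and the maximal inequality for finitely many sub-Gaussian variables give
$$\mathbb E\sup_h\Big|\frac1N\sum_jy_j\,\mathbb Eh(x_j)\Big|\le\mathbb E\sup_h\Big|\frac1N\sum_jy_jh(x_j)\Big|=O\big(\sqrt{d^3q/N}\big)=o(1).$$
Some choice of labels makes the first supremum $o(1)$ for both tasks. ∎

**Lemma B.3.** *Every model with $s\ge3$ has $s\le d$ and $p=O(s\exp(12d/s))$.*

*Proof.* Any $s$ columns are independent, so $s\le d$. Let $g\sim N(0,I)$. By the upper bound in (RIP), fewer than $s$ columns satisfy $\langle D_i,g\rangle^2\ge2\|g\|^2/s$.

Since $s\ge3$, a given column satisfies this inequality whenever $\langle D_i,g\rangle^2\ge12d/s$ and $\|g\|^2-\langle D_i,g\rangle^2\le2d$. These events are independent, with probabilities $\Omega(\exp(-12d/s))$ and at least $1/2$. Taking the expected number of such columns proves the claim. ∎

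### B.3 Two tools for counting atoms

The first lemma limits the number of atoms used by one component. The second lets us pass from one component to all of them.

**Lemma B.4.** *Let $\psi_a\ge0$ satisfy $\sum_a\psi_a^2\le k$ and $\sum_a\operatorname{Ent}(\psi_a^2)\le\Lambda$. There is a set $H$ with $|H|\le k\exp((\Lambda+k)/\varepsilon)$ and*
$$\Pr[\psi_a\ge1\text{ for some }a\notin H]\le\varepsilon .$$

*Proof.* Let $M_a=\mathbb E\psi_a^2$ and $H=\{a:M_a\ge \exp(-(\Lambda+k)/\varepsilon)\}$. The size bound follows from $\sum_aM_a\le k$. Since $v\log(v/M)\ge-M$ for $v\ge0$, each $a\notin H$ satisfies
$$\operatorname{Ent}(\psi_a^2)\ge\Pr[\psi_a\ge1]\,\frac{\Lambda+k}{\varepsilon}-M_a .$$
Sum over $a\notin H$, using that entropies are nonnegative. ∎

**Lemma B.5.** *Let $\gamma=N(m,\sigma_0^2I)$ and $Q=N(m,\Sigma)$, with $\sigma_0^2I\preceq\Sigma\preceq\kappa\sigma_0^2I$. Every convex set $R$ satisfies $\gamma(R)\ge(Q(R)/2)^{2+2\kappa}$.*

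*Proof.* Let $\delta=Q(R)>0$ and $h\sim N(0,\Sigma-\sigma_0^2I)$, so that $\mathbb E\,\gamma(R-h)=\delta$. The function $h\mapsto\gamma(R-h)$ is log-concave (Prékopa, 1973). Hence $L=\{h:\gamma(R-h)\ge\delta/2\}$ is convex and has probability at least $\delta/2$.

Enclosing $L$ in a halfspace gives $\operatorname{dist}(0,L)^2\le2\kappa\sigma_0^2\log(2/\delta)$. For $h\in L$, Cauchy–Schwarz applied to the density ratio gives
$$(\delta/2)^2\le\gamma(R-h)^2\le\gamma(R)\exp(\|h\|^2/\sigma_0^2).$$
Let $\|h\|$ tend to $\operatorname{dist}(0,L)$. ∎

### B.4 Normalized inputs: proof of (b)

If $2p\le q$, Lemma B.2 applies directly. Otherwise Lemma B.3 gives $s=O(1)$. Fix $\tau\ge1/d$ and let $G=\{x:\tau_s(x)\ge\tau\}$.

Each component satisfies $\mathrm{LSI}(O(1/d))$. Apply Lemma A.1 with $t=\tau$ and $k=s$, and then Lemma B.4. For each $j$ we obtain a set $H_j$ such that the event $\{x\in G,\ J_{\tau/2}(x)\not\subseteq H_j\}$ has probability at most $\varepsilon$ under component $j$. The number of pairs $S\subseteq J\subseteq H_j$ with $|J|\le s$ is at most $(2|H_j|+1)^s$. This is bounded, for all $j$, by a number
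$$M=\exp\big(O(1+1/(d\tau^2))\big).$$

For $S\subseteq J$ with $|J|\le s$, let $R_{S,J}=\{x\in R_S:J_{\tau/2}(x)\subseteq J\}$. This set is convex by (F3). Call $(S,J)$ *heavy* if some component gives $R_{S,J}$ mass at least $\varepsilon/M$, and let $H$ be the union of the sets $S$ in heavy pairs. Under component $j$, the light pairs inside $H_j$ carry mass at most $\varepsilon$. Therefore
$$\Pr[x\in G,\ S(x)\not\subseteq H]\le2\varepsilon. \tag{5}$$

It remains to bound $|H|$. For $a\in H$, choose a heavy pair with $a\in S$, and let $O_a$ be the open $\tau/4$-neighborhood of $R_{S,J}$. If $O_b$ meets $O_a$, then $\ell_b<\tau/2$ at some point of $R_{S,J}$, so $b\in J$. Thus each point lies in at most $s$ of the convex sets $O_a$.

In the component that makes the pair heavy, multiply $u_1$ and $u_2$ by independent factors $\sqrt{\chi^2_{n_i}/n_i}$, where $n_1=n$ and $n_2=d-1-n$. The result is a Gaussian on the hyperplane $m+e^\perp$, with mean $m$ and covariance between $\sigma_0^2I$ and $\sigma^2I$ there. Both factors are within $1/(8d)$ of 1 with probability $\Omega(1/d)$. So this Gaussian gives $O_a$ mass $\Omega(1/(dM))$.

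By Lemma B.5 in the hyperplane, a single measure $\gamma$ gives every $O_a$ mass $\Omega((dM)^{-2-2\kappa})$. Hence
$$|H|\le d^{O(1)}\exp\big(O(1/(d\tau^2))\big).$$
This is at most $q$ when $\tau=C/d$ with $C$ large. Lemma B.2 and (5) finish the proof. ∎

### B.5 Varying amplitude forces small width

**Proof of Lemma 5.3.** Write $x=m+Lg$, with $L=\Sigma^{1/2}$ and $g\sim N(0,I)$. Put
$$\Delta(x)=D\varphi(x)-D\varphi(m),\qquad F(g)=L\Delta(x)/\sigma^2 .$$
The map $F$ is 1-Lipschitz and piecewise affine. By (F3), its Jacobian is almost everywhere symmetric, lies between $0$ and $I$, and has rank at most $|S(x)|$.

So $g\mapsto g-F(g)/2$ is injective, with Jacobian determinant at least $2^{-|S(x)|}$. Changing variables in the Gaussian integral gives
$$1\ge\mathbb E\big[2^{-|S(x)|}\exp\big(\langle g,F\rangle/2-\|F\|^2/8\big)\big].$$
By (F1), $\langle g,F\rangle=\langle x-m,\Delta\rangle/\sigma^2\ge\|\Delta\|^2/\sigma^2\ge\|F\|^2$, and the claim follows. ∎

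**Lemma B.6.** *For every model there is a set $T$ of signed atoms with $\mathrm{gw}(T)=O(\sqrt s)$ such that, on $P^{\rm ball}$,*
$$\Pr[\,|S(x)|\le s,\ S(x)\not\subseteq T\,]\le7\varepsilon .$$

*Proof.* Let $b_a=\ell_a(m)$ and $\Phi(x)=\max_a(\langle a,x-m\rangle-b_a)$. We have
$$\ell_a(x)=b_a-\langle a,x-m\rangle+\langle a,\Delta(x)\rangle, \tag{6}$$
so $\Phi(x)\le\|\Delta(x)\|$. By Lemma 5.3 and Markov's inequality, there is $B_1=O(1)$ such that, for all $(j,t)$,
$$P_{j,t}\big[\,|S(x)|\le s,\ \|\Delta(x)\|>B_1\sigma\sqrt s\,\big]\le\varepsilon/2. \tag{7}$$

Call $(j,t)$ *live* if $P_{j,t}[|S(x)|\le s]\ge\varepsilon$. If no pair is live, take $T=\emptyset$. For a live pair, (7) shows that $\Phi\le B_1\sigma\sqrt s$ with probability at least $\varepsilon/2$. Since $\Phi$ is 1-Lipschitz, Gaussian concentration gives $B_2=O(1)$ such that every live pair satisfies
$$\mathbb E_{j,t}\Phi\le B_2\sigma\sqrt s,\qquad P_{j,t}[\Phi>B_2\sigma\sqrt s]\le\varepsilon. \tag{8}$$

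Let $B=(B_1+B_2)/\varepsilon$ and $T=\{a:b_a\le B\sigma\sqrt s\}$. By Jensen's inequality, the expected maximum of linear forms in a centered Gaussian increases with its covariance. If $T$ is nonempty, any live pair therefore gives
$$\sigma_0\,\mathrm{gw}(T)\le\mathbb E_{j,t}\max_{a\in T}\langle a,x-m\rangle\le(B+B_2)\sigma\sqrt s .$$
This is the width bound.

Now fix $j$. If it has no live scale, the event in the lemma has conditional probability at most $\varepsilon$. Otherwise choose a live scale $t_j$ within $\varepsilon$ of the supremum of its live scales. Scales above $t_j+\varepsilon$ are not live and contribute at most $\varepsilon$. Scales within $\varepsilon$ of $t_j$ have probability at most $4\varepsilon$.

For $t\le t_j-\varepsilon$, put $\beta=t/t_j\le1-\varepsilon$. If $x\sim P_{j,t}$, then $x^*=m+(x-m)/\beta$ has law $P_{j,t_j}$. By (6), every $a\in S(x)$ satisfies
$$b_a\le\beta\langle a,x^*-m\rangle+\|\Delta(x)\|\le\beta b_a+\beta\,\Phi(x^*)+\|\Delta(x)\| .$$
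Suppose $|S(x)|\le s$, and the exceptional events in (7) and (8) do not occur. Then $b_a\le B\sigma\sqrt s$, so $a\in T$. Those events have total probability at most $3\varepsilon/2$, and the contributions sum to less than $7\varepsilon$. ∎

**Proof of (d).** Let $s\ge3$. Three signed atoms in one ball of radius $1/2$ would come from distinct columns and have pairwise inner products at least $1/2$. Their sum would have squared norm at least 6, contradicting (RIP).

By Sudakov's inequality, $T$ is covered by $\exp(O(\mathrm{gw}(T)^2))=\exp(O(s))$ such balls. Together with Lemma B.3, this gives
$$|T|\le\min\{2\exp(O(s)),\ O(s\exp(12d/s))\}\le \exp(O(\sqrt d))\le q .$$
Since $\tau_s(x)>0$ implies $|S(x)|\le s$, Lemmas B.2 and B.6 prove (d). ∎

### B.6 The remaining sparsity levels

**Proof of Lemma 5.4.** We may assume $T\ne\emptyset$. Let $\pi(x)$ be the Euclidean projection of $(\langle a,r(x)\rangle/\tau)_{a\in T}$ onto the probability simplex. If $I$ is its support and $\bar a$ is the average of the atoms in $I$, then
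$$\pi_a(x)=\frac1{|I|}+\frac{\langle a-\bar a,r(x)\rangle}{\tau}\qquad(a\in I). \tag{9}$$

Suppose $\tau_s(x)\ge\tau$ and $a\in S(x)\cap T$. Then $\pi_a(x)$ is a largest coordinate, and each $b\in I$ has $\ell_b(x)=\tau(\pi_a-\pi_b)<\tau$. Hence $|I|\le2$ and $\pi_a(x)\ge1/2$.

The map $\pi$ is Lipschitz, and the sets on which $S(x)$ and $I$ are both constant form a finite convex partition. In the interior of such a set, (F3) and (9) give $\nabla\pi_a=\Pi(a-\bar a)/\tau$ for $a\in I$, where $\Pi$ projects onto $S(x)^\perp$. The bounded Lipschitz field $W=\sum_a\pi_a\,a$ therefore satisfies, almost everywhere,
$$\operatorname{div}W=\frac1\tau\sum_{a\in I}\langle a-\bar a,\Pi(a-\bar a)\rangle=\tau\sum_a|\nabla\pi_a|^2 .$$

Since $W$ takes values in the convex hull of $T$, Gaussian integration by parts gives
$$\mathbb E\operatorname{div}W=\mathbb E\langle\Sigma^{-1}(x-m),W\rangle\le\mathbb E\max_{a\in T}\langle a,\Sigma^{-1}(x-m)\rangle\le\mathrm{gw}(T)/\sigma_0 .$$
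The last step uses that $\Sigma^{-1}(x-m)$ has covariance at most $I/\sigma_0^2$.

Put $\psi_a=2\pi_a$. Then $\sum_a\psi_a^2\le4$, and $\mathrm{LSI}(\sigma^2)$ gives $\sum_a\operatorname{Ent}(\psi_a^2)\le8\sigma^2\mathrm{gw}(T)/(\sigma_0\tau)$. Apply Lemma B.4. ∎

**Proof of (c).** By (d) we may assume $s\le2$, so the set $T$ of Lemma B.6 has width $O(1)$. Apply Lemma 5.4 to each $P_{j,t}$, obtaining a set $H_{j,t}$. The number of its subsets of size at most 2 is bounded, for all $(j,t)$, by a number
$$M=\exp\big(O(1+1/(\tau\sqrt d))\big).$$

Call a cell $R_S$ with $|S|\le2$ *heavy* if some $P_{j,t}$ gives it mass at least $\varepsilon/M$. Let $H$ be the union of the sets $S$ of heavy cells. Under $P_{j,t}$, the light cells with $S\subseteq H_{j,t}$ and $|S|\le2$ carry mass at most $\varepsilon$. Adding the exceptional events of Lemmas B.6 and 5.4,
$$\Pr[\tau_s(x)\ge\tau,\ S(x)\not\subseteq H]\le9\varepsilon .$$

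The cells are disjoint and convex. By Lemma B.5, each heavy cell has $N(m,\sigma_0^2I)$-measure at least $(\varepsilon/2M)^{2+2\kappa}$. Hence
$$|H|\le2(2M/\varepsilon)^{2+2\kappa}=\exp\big(O(1+1/(\tau\sqrt d))\big).$$
This is at most $q$ when $\tau=Cd^{-3/2}$ with $C$ large. Lemma B.2 completes the proof of Theorem 5.1. ∎

## C The Universal Construction

We prove Theorem 5.2. Constants now depend only on $\theta$ and $\varepsilon$. The dictionary consists of nearly parallel atoms that compete for each input, so that exactly one is active.

**Reduction to directions.** We choose a unit vector $b$, and write $x^\perp=x-\langle b,x\rangle b$ and $u=x^\perp/\|x^\perp\|$. For a normalized task, take $b=e$ and let $X_0$ be the support of $x$.

For an anchored task, choose a unit vector $e'\perp e$ with $\mathbb E\langle e',x\rangle^2\le1/(d-1)$. Let $b=(e+e')/\sqrt2$ and $b'=(e-e')/\sqrt2$. On a subset $X_0$ of the support with probability at least $1-\varepsilon/2$, both $\langle b,x\rangle$ and $\langle b',x\rangle$ are within $\delta=O(d^{-1/2})$ of $1/2$. On this set,
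$$x=\langle b,x\rangle\, b+\langle b',x\rangle\,\frac{u}{\langle b',u\rangle},\qquad\langle b',u\rangle\ge\frac13 .$$
So $x$ is within $O(\delta)$ of an $O(1)$-Lipschitz function of $u$.

In both cases $\|x^\perp\|\ge1/3$ on $X_0$. Moreover, oppositely labeled points of $X_0$ have directions at distance at least some constant $\theta'>0$.

**A random partition.** Fix $t_0\in(0,1)$ with $2(1-t_0)<\theta'^2/4$. Let $\bar F(t)=\Pr[\langle v,u\rangle>t]$, where $v$ is uniform on the unit sphere of $b^\perp$. Draw $p=\lceil1/\bar F(t_0)\rceil$ independent copies $v_1,\dots,v_p$.

The density of $\langle v,u\rangle$ is proportional to $(1-t^2)^{(d-4)/2}$, so for each fixed $h$,
$$p\,\bar F(t_0+h/d)\longrightarrow\exp\big(-ht_0/(1-t_0^2)\big).$$
Hence the numbers $d(\langle v_i,u\rangle-t_0)$ converge, on every half-line $(h,\infty)$, to a Poisson process with exponential intensity. There is therefore a constant $B\ge1$ such that, for large $d$ and each $u$, the two largest correlations $t_1\ge t_2$ satisfy
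$$|t_1-t_0|\le B/d,\qquad t_1-t_2\ge1/(Bd) \tag{10}$$
with probability at least $1-\varepsilon/2$.

By Fubini's theorem we can fix the $v_i$ so that (10) holds on a set $X_1\subseteq X_0$ of probability at least $1-\varepsilon$. On $X_1$, the winning $v_i$ is at distance less than $\theta'/2$ from $u$. All points of $X_1$ with winner $i$ thus share a label, which we take as $w_i$. The other weights are zero.

**The model.** Let $s=1$, so that (RIP) holds with $\eta_1=0$, and set
$$D_i=\sqrt{1-\alpha^2}\,b+\alpha v_i .$$
The parameters, including an auxiliary scale $Z$, are as follows.

| Task | $\alpha$ | $Z$ | $\lambda$ |
|---|---|---|---|
| Normalized | $1/(10B)$ | $\alpha B/d$ | $(\sqrt{1-\alpha^2}+\alpha t_0)/\sqrt2-2Z$ |
| Anchored | $c'/\sqrt d$ | $\delta+\alpha$ | $\sqrt{1-\alpha^2}/2-2Z$ |

For a small enough constant $c'$ and large $d$, both choices satisfy $\alpha Z\le1/(36Bd)$ and $\lambda>2\alpha$.

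Let $x\in X_1$ have winner $i$. Then $z:=\langle D_i,x\rangle-\lambda$ lies in $[Z,3Z]$. Put $r=x-zD_i$, so that $\langle D_i,r\rangle=\lambda$ and $\|r\|\le1$. For $k\ne i$ we have $\langle D_k,D_i\rangle\ge1-2\alpha^2$, and (10) gives
$$\langle D_k,r\rangle\le\lambda+z-\frac{\alpha}{3Bd}-z(1-2\alpha^2)\le\lambda-\frac{\alpha}{6Bd}.$$
Also $\langle D_k,r\rangle\ge\lambda-\|D_k-D_i\|\ge\lambda-2\alpha>0$. So $r$ is the Lasso residual, and $\tau_1(x)\ge2\nu$ for $\nu=\alpha/(12Bd)$.

If $\|x'-x\|<\nu$, then $S(x')\subseteq\{D_i\}$ by (F1). The coefficient of $D_i$ is $\langle D_i,x'\rangle-\lambda\ge Z-\nu>0$, so $yf(x')>0$. Therefore $A(\nu)\ge1-\varepsilon$, with $\nu=\Omega(1/d)$ for normalized tasks and $\nu=\Omega(d^{-3/2})$ for anchored ones. ∎
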